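# THE PRICE OF SUFFICIENT DECREASE IN STEEPEST DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study steepest descent with nonnegative steps on convex functions with a Lipschitz gradient, in the worst case over all dimensions. We show that the sufficient decrease condition, with any fixed parameter $\mu\in(0,1)$, costs a power of the number $N$ of iterations, even if the search knows the whole function. For each $N\ge\mu^{-1/2}$ we give an explicit problem on which every acceptable sequence of steps leaves a normalized error of order at least $\mu^{1/3}N^{-4/3}$. We also compare line searches with random schedules of steps that depend only on $N$ and the Lipschitz constant. If the optimal exponent for the expected error of these schedules is $p$, then the exponent of a search with sufficient decrease is at most $5p/(p+4)$, which is smaller than $p$. For infinitely many $N$, the ratio of the two optimal worst-case errors is at least $N^{0.065}$.

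## 1 Introduction

Given a convex function $f:\mathbb R^d\to\mathbb R$ with an $L$-Lipschitz gradient, and a point $x_0$ within distance $R$ of a minimizer, the steepest descent method sets

$$x_{k+1}=x_k-\alpha_k\nabla f(x_k),\qquad \alpha_k\ge0. \tag{1.1}$$

A line search usually selects $\alpha_k$ subject to the *sufficient decrease* condition

$$f(x_{k+1})\le f(x_k)-\mu\alpha_k\|\nabla f(x_k)\|^2, \tag{1.2}$$

where $\mu\in(0,1)$. This is the test of Armijo [3], and it is the condition that the algorithm of Moré and Thuente [7] was designed to guarantee. The question in this paper is whether the guarantee has a cost.

There is reason to think that it does not. The parameter $\mu$ can be small, many steps pass the test, and a search learns about $f$ before it chooses among them. On the other hand, steepest descent can be accelerated by fixed schedules that contain occasional long steps and make no test at all. One might hope that a good enough search could match these schedules and still guarantee (1.2). We show that no search can match the best random schedules.

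Our results need only the sum of the inequalities (1.2). We say that the steps $\alpha_0,\dots,\alpha_{N-1}\ge0$ are *acceptable* if

$$f(x_N)\le f(x_0)-\mu\sum_{k<N}\alpha_k\|\nabla f(x_k)\|^2. \tag{1.3}$$

This covers the Armijo, Goldstein, and Wolfe searches, however their trial values are chosen. It also covers the nonmonotone search of Zhang and Hager [13] with averaging parameters at most $\eta_{max}<1$, if $\mu$ is replaced by $(1-\eta_{max})\mu$.

A problem $(f,x_0)$ is *normalized* if we can take $L=R=1$. Replacing $f(x)$ by $f(Rx)/(LR^2)$, $x_0$ by $x_0/R$, and $\alpha_k$ by $L\alpha_k$ normalizes any problem and preserves (1.3). With $f^*=\min f$, define

$$a_N(\mu)=\sup_{(f,x_0)}\ \inf_{\alpha\ \text{acceptable}}\ \big(f(x_N)-f^*\big),\qquad
b_N=\inf_\pi\ \sup_{(f,x_0)}\ \mathbb E_\pi\big(f(x_N)-f^*\big).$$

The suprema are over normalized problems in all dimensions, and $\pi$ ranges over compactly supported probability measures on the steps $[0,\infty)^N$. Thus $a_N(\mu)$ is the error of an ideal search, which knows $f$, plans all its steps in advance, and pays nothing for evaluations. The number $b_N$ is the error of a random schedule that is drawn without looking at $f$. The corresponding exponents are

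$$q(\mu)=\liminf_{N\to\infty}\frac{\log(1/a_N(\mu))}{\log N},\qquad
p=\liminf_{N\to\infty}\frac{\log(1/b_N)}{\log N}.$$

Our main result is that, for every $\mu\in(0,1)$,

$$q(\mu)\le\min\Big\{\frac43,\ \frac{5p}{p+4}\Big\}<p. \tag{1.4}$$

We use two known results. Altschuler and Parrilo [2] proved that for $N=2^j-1$ their silver schedule has error $O(N^{-\log_2(1+\sqrt2)})$ on every normalized problem. Zero steps extend this bound to all $N$. In the other direction, for each $N$ there is a normalized quadratic problem on which every method with $x_k\in x_0+\operatorname{span}\{\nabla f(x_i):i<k\}$ has error at least $3/(32(N+1)^2)$ at step $N$. See Nemirovsky and Yudin [8] and Nesterov [9, Theorem 2.1.7]. Hence

$$\frac{3}{32(N+1)^2}\le b_N\le\frac12,\qquad 1.2715<\log_2(1+\sqrt2)\le p\le2. \tag{1.5}$$

We do not need to know the value of $p$.

Stronger lower bounds are known for deterministic schedules fixed in advance. Ma and Chen [6] ruled out the exponent 2 for these schedules, Ye and Liu [12] showed that the silver exponent is optimal, and Jeong and Hong [5] obtained the sharp order. In these results the problem is chosen after the steps, so they do not apply to a line search. Indeed, the preprint [1] reports that adaptive steps beat the silver rate. Particular searches have also been analyzed. For example, de Klerk, Glineur, and Taylor [4] found the worst case of the exact search on strongly convex functions. We know of no published bound better than order $N^{-2}$ that applies to every search satisfying (1.2).

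The closest work in technique is that of Tsai, Fatkhullin, Zhang, and He [10] on fixed schedules that must be accurate at every iteration. They use quadratics to limit the number of long steps and asymmetric Huber functions to limit their size. Sections 2 and 3 use the same two ingredients, but combine them into one problem that is chosen before the steps.

Section 2 shows that (1.3) places a budget on long steps. Section 3 derives the bound $a_N(\mu)\ge\mu^{1/3}N^{-4/3}/5200$ for $N\ge\mu^{-1/2}$, and a version for strongly convex functions. Section 4 uses the definition of $b_n$ to produce a problem that resists any $n$ bounded steps. Section 5 releases many copies of this problem, one after another, and shows that an acceptable sequence must either stall or spend many steps on at least half of them. This completes the proof of (1.4).

## 2 The Cost of Long Steps

Our problems are direct sums, that is, sums of convex functions of disjoint groups of variables. Iteration (1.1) acts on each summand separately, with the same steps. For $f$ or any of its summands $u$, define

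$$B_k(u)=u(x_{k+1})-u(x_k)+\alpha_k\|\nabla u(x_k)\|^2.$$

This is the error of the linear model of $u$ over step $k$. It is nonnegative by convexity, and $B_k(f)$ is the sum of the $B_k(u)$.

**Theorem 2.1** *If the steps are acceptable, then*

$$\sum_{k<N}B_k(f)\le\sum_{k<N}\alpha_k\|\nabla f(x_k)\|^2\le\frac{f(x_0)-f^*}{\mu}.$$

**Proof.** The first sum minus the second equals $f(x_N)-f(x_0)$, which is not positive. The last inequality follows from (1.3). ■

We think of $S_k=\alpha_0+\dots+\alpha_{k-1}$ as the *time* of iterate $k$, with $S_0=0$. Given a horizon $H$, the part of step $k$ that precedes the horizon has length

$$\ell_k=\min\{S_{k+1},H\}-\min\{S_k,H\}.$$

Note that $\ell_k\le\alpha_k$, and that $\sum\ell_k=H$ if $S_N\ge H$.

We detect long steps with the function

$$\omega_c(z)=\begin{cases}\frac12z^2,& z\le c,\\ cz-\frac12c^2,& z\ge c,\end{cases}$$

where $c>0$. It is convex, its derivative $\min\{z,c\}$ is 1-Lipschitz, and its minimum is $\omega_c(0)=0$. The *ramp* $(c,\tau)$ is the function $\omega_c$ with starting point $z_0=c(1+\tau)$. Induction shows that $z_k=c(1+\tau-S_k)$ up to and including the first iterate with $S_k>\tau$. Therefore

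$$B_k(\omega_c)=\tfrac12c^2(S_{k+1}-\tau)^2\qquad\text{if } S_k\le\tau<S_{k+1}. \tag{2.1}$$

A search that knows $\tau$ can avoid this cost by taking short steps near time $\tau$. For this reason we spread many weak ramps over the whole horizon.

**Theorem 2.2** *Let $t\ge1$, let $J$ be a positive integer, and set $H=Jt$. Let $W$ be the direct sum of the ramp $(1,2H)$ and the ramps $(J^{-1/2},jt)$ for $0\le j<J$. Then $W(x_0)\le3H$ and $\|x_0\|^2\le10H^2$. Moreover, for any nonnegative steps,*

$$W(x_N)\ge H\quad\text{if }S_N\le H, \tag{2.2}$$

$$B_k(W)\ge\frac{\ell_k^3}{32H}\quad\text{if }\ell_k\ge2t. \tag{2.3}$$

**Proof.** The ramp $(c,\tau)$ has initial value $c^2(\tau+\frac12)$. The first ramp thus contributes $2H+\frac12$ to $W(x_0)$, and the others contribute at most $H/2$ in total. The corresponding contributions to $\|x_0\|^2$ are at most $9H^2$ and $H^2$. If $S_N\le H$, the first ramp ends with value $2H-S_N+\frac12$, and (2.2) follows.

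Now assume that $\ell_k\ge2t$. The interval $[S_k,S_k+\ell_k/2]$ lies in $[0,H)$ and contains at least $\lfloor\ell_k/(2t)\rfloor\ge\ell_k/(4t)$ multiples of $t$. By (2.1), each of the associated ramps contributes at least $\ell_k^2/(8J)$ to $B_k(W)$. This proves (2.3). ■

If $f$ contains $W$ as a summand and $f(x_0)-f^*\le4H$, these two results show that acceptable steps satisfy

$$\sum_{\ell_k\ge2t}\ell_k^3\le\frac{128H^2}{\mu}. \tag{2.4}$$

To reach the horizon, a search must therefore cover most of it with steps of length $O(\sqrt{H/\mu})$.

## 3 An Explicit Lower Bound

We now add a quadratic that limits the time covered by the shorter steps.

**Theorem 3.1** *Let $\mu\in(0,1)$ and $N\ge\mu^{-1/2}$. There is a normalized problem, with a separable piecewise quadratic function of at most $3N+3$ variables, on which all acceptable steps satisfy*

$$f(x_N)-f^*\ge\frac{\mu^{1/3}}{5200\,N^{4/3}}.$$

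*In particular, $q(\mu)\le4/3$.*

**Proof.** Set

$$J=\lfloor(4\mu N^2)^{1/3}\rfloor+1,\qquad t=64J/\mu,\qquad H=Jt.$$

Since $J^3>4\mu N^2$ and $J\le(4^{1/3}+1)(\mu N^2)^{1/3}$, we have

$$8N\sqrt t<H/2,\qquad H\le429\,\mu^{-1/3}N^{4/3}. \tag{3.1}$$

Let $\lambda_0,\dots,\lambda_N$ be the extremal points of the Chebyshev polynomial $T_N$, transferred affinely to $[1/t,1]$. Let $P_0,\dots,P_N$ be the Lagrange basis for these points. The numbers $P_i(-1/t)$ alternate in sign, and so do the values of the Chebyshev polynomial at the points. Hence

$$\Lambda\equiv\sum_i|P_i(-1/t)|=T_N\Big(1+\frac4{t-1}\Big)\le e^{4N/\sqrt t},$$

where we used $T_N(1+\xi)\le\exp(N\sqrt{2\xi})$ and $t\ge2$. Put $\nu_i=|P_i(-1/t)|/\Lambda$, and define

$$Q(y)=\tfrac12\sum_i\lambda_i\,y(i)^2,\qquad y_0(i)=(2H\nu_i/\lambda_i)^{1/2}.$$

Then $Q(y_0)=H$ and $\|y_0\|^2\le2Ht\le2H^2$.

Let $f$ be the direct sum of $Q$ and the function $W$ of Theorem 2.2. It has $N+J+2\le3N+3$ variables, and

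$$f^*=0,\qquad f(x_0)\le4H,\qquad L=1,\qquad R^2\le12H^2.$$

We claim that acceptable steps give $f(x_N)\ge H$. Suppose that $f(x_N)<H$. Then $S_N>H$ by (2.2), and thus $\sum\ell_k=H$. Moreover, if $P(\lambda)=\prod_k(1-\alpha_k\lambda)$, then

$$\sum_i\nu_iP(\lambda_i)^2=Q(y_N)/H<1.$$

Lagrange interpolation and the Cauchy–Schwarz inequality now yield

$$\prod_k(1+\alpha_k/t)=P(-1/t)\le\Lambda\sum_i\nu_i|P(\lambda_i)|\le e^{4N/\sqrt t}.$$

Since $\ell_k\le\alpha_k$ and $\log(1+\xi)\ge\xi/2$ on $[0,2]$, this inequality and (3.1) show that

$$\sum_{\ell_k<2t}\ell_k\le8N\sqrt t<\frac H2.$$

On the other hand, (2.4) shows that

$$\sum_{\ell_k\ge2t}\ell_k\le\frac1{4t^2}\cdot\frac{128H^2}{\mu}=\frac H2.$$

These estimates contradict $\sum\ell_k=H$, and the claim is proved. After normalization the error is at least $1/(12H)$, so the result follows from (3.1). ■

Strong convexity does not remove this obstruction. The next result shows that order $\mu^{1/4}\kappa^{3/4}$ steps may be needed to reduce the error by a constant factor when the condition number is $\kappa$.

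**Theorem 3.2** *Let $\mu\in(0,1)$ and $N\ge\mu^{-1/2}$. There is a strongly convex problem with condition number at most $900\mu^{-1/3}N^{4/3}$ on which all acceptable steps satisfy*

$$f(x_N)-f^*\ge\tfrac1{16}\big(f(x_0)-f^*\big).$$

**Proof.** In the preceding construction add $(z-z_0)^2/(4H)$ to each ramp. The condition number is at most $2H+1$, and we still have $f(x_0)-f^*\le4H$. Redefine time by $S_0=0$ and

$$S_{k+1}=S_k+\alpha_k\Big(1-\frac{S_k}{2H}\Big)$$

until it first exceeds $H$, and keep it constant afterward. Then $S_k$ is nondecreasing and $\ell_k\le\alpha_k$.

For the ramp $(c,\tau)$, the formula $z_k=z_0-cS_k$ holds up to and including the first iterate with $S_k>\min\{\tau,H\}$. The added terms are convex, so (2.3) and (2.4) remain valid. If $S_N\le H$, the error in the ramp $(1,2H)$ is $(2H-S_N)^2/(4H)\ge H/4$.

Hence $f(x_N)-f^*<H/4$ would imply both $S_N>H$ and $Q(y_N)<H$. The proof of Theorem 3.1 shows that this is impossible. ■

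## 4 A Problem That Resists Every Choice of Steps

Theorem 3.1 separates $q(\mu)$ from $p$ only if $p>4/3$, and (1.5) does not provide this. We therefore build a second problem from the definition of $b_n$ itself.

The first step is a minimax argument in the spirit of Yao [11]. Here a mixture of problems can be realized as a single problem, because the error is additive over direct sums.

**Theorem 4.1** *If $0<b<b_n$ and $A>0$, there is a normalized problem such that $f(x_n)-f^*>b$ for all steps in $[0,A]^n$.*

**Proof.** Let $K=[0,A]^n$. The error $f(x_n)-f^*$ of a normalized problem is a continuous function of the steps. Let $E\subset C(K)$ be the set of all these functions.

We first show that $E$ is convex. Given normalized problems $(f,x_0)$ and $(g,y_0)$, and $\theta\in(0,1)$, consider

$$\theta f\big(x/\sqrt\theta\big)+(1-\theta)\,g\big(y/\sqrt{1-\theta}\big)$$

with starting point $(\sqrt\theta\,x_0,\sqrt{1-\theta}\,y_0)$. This problem is normalized and has iterates $(\sqrt\theta\,x_k,\sqrt{1-\theta}\,y_k)$. Its error is the required convex combination.

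Suppose that $E$ does not meet the open convex set $U=\{e\in C(K):e>b\text{ on }K\}$. The Hahn–Banach theorem then gives a nonzero continuous linear functional $\pi$ with $\sup_E\pi\le\inf_U\pi$. Since $U$ is closed under addition of nonnegative functions, $\pi$ is nonnegative. After scaling, the Riesz representation theorem identifies $\pi$ with a probability measure on $K$. But then $\sup_E\pi\le b$, which contradicts $b<b_n$. ■

Theorem 4.1 shows that, under any fixed bound on the steps, complete knowledge of $f$ gives no worst-case advantage over a random schedule.

We also need the initial error of the problem to be comparable with the final error. This is arranged by moving the starting point. For the rest of the paper we fix $n\ge1$ and set

$$b=b_n/2,\qquad m=\lceil\log_2(1/b)\rceil,\qquad s=\lceil(m+1)/b\rceil. \tag{4.1}$$

By (1.5) we have $0<b\le\frac14$, and thus $m\ge2$ and $s\le2m/b$.

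**Theorem 4.2** *Given $A>0$ and $D>0$, there are a convex function $w$ with a 1-Lipschitz gradient and minimum $w(0)=0$, and a point $y_0$ with*

$$w(y_0)=bD,\qquad\|y_0\|^2\le mD,$$

*that have the following property. If $y_{k+1}=y_k-\beta_k\nabla w(y_k)$ for $k<r$, where*

$$r\le n/m,\qquad\beta_k\in[0,A],\qquad\sum_{k<r}\beta_k^2\|\nabla w(y_k)\|^2\le D, \tag{4.2}$$

*then $w(y_k)\ge bD/2$ for all $k\le r$, and $\sum_{k<r}\beta_k\le s$.*

**Proof.** It is enough to treat $D=1$, since the general case follows by passing to $Dw(y/\sqrt D)$ and $\sqrt D\,y_0$. Let $(f,x_0)$ be given by Theorem 4.1, translated so that $f^*=f(0)=0$ and $\|x_0\|\le1$.

For $0\le j\le m$, let $X_j$ be the set of points $x$ with $\|x\|^2\le j+1$ that can be reached from $x_0$ in $j\lfloor n/m\rfloor$ steps from $[0,A]$. Each $X_j$ is compact and contains $x_0$. Let $e_j$ be the minimum of $f$ on $X_j$. Then $e_0\le\frac12$, and $e_j>b$ for all $j$ because a run can be padded with zero steps. Since $2^{-m}\le b$, there is a $j<m$ with $e_{j+1}\ge e_j/2$.

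Let $y_0$ minimize $f$ on $X_j$, and set $w=(b/e_j)f$. Then $w(y_0)=b$ and $\|y_0\|^2\le j+1\le m$. Since $b/e_j<1$, the gradient of $w$ is 1-Lipschitz, and a step from $[0,A]$ for $w$ is a step from $[0,A]$ for $f$. Convexity gives

$$\|y_{k+1}\|^2\le\|y_k\|^2-2\beta_kw(y_k)+\beta_k^2\|\nabla w(y_k)\|^2. \tag{4.3}$$

Under (4.2) we obtain $\|y_k\|^2\le j+2$, and hence $y_k\in X_{j+1}$, for all $k\le r$. Therefore $w(y_k)\ge be_{j+1}/e_j\ge b/2$. Summing (4.3) now yields $0\le m-b\sum\beta_k+1$, so that $\sum\beta_k\le s$. ■

Thus a short run that covers more time than $s$ must meet large gradients. This costs nothing when there is no acceptance test, but it is charged to the budget of Theorem 2.1 when the steps must be acceptable.

## 5 Comparison with Random Schedules

We want a copy of $w$ that stays at rest until a prescribed time. To apply Theorem 4.2 we also need every later move of this copy to be exactly along $-\nabla w$. Both properties come from a smoothed maximum of $w$ and a ramp. For $u,v\ge0$ define

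$$\Phi(u,v)=\begin{cases}v,& u\le v/2,\\ v+\dfrac{(u-v/2)^2}{2v},& v/2<u<3v/2,\\ u,& u\ge3v/2.\end{cases}$$

This function is the perspective of the convex function $\Phi(\cdot,1)$, so it is convex. Away from the origin it is continuously differentiable. If $\theta=\partial_u\Phi$, then $\partial_v\Phi=1-\theta/2-\theta^2/2$, and hence

$$0\le\theta\le1,\qquad1-\theta\le\partial_v\Phi\le1. \tag{5.1}$$

**Theorem 5.1** *If $w$ is convex with a 1-Lipschitz gradient and minimum $w(0)=0$, then*

$$\Gamma(y,z)=\Phi\big(w(y),\omega_c(z)\big)$$

*is convex with a 9-Lipschitz gradient and minimum $\Gamma(0,0)=0$.*

**Proof.** Convexity holds because $\Phi$ is convex and nondecreasing in each argument. Since $0\le\Gamma\le w+\omega_c$, the gradient exists and vanishes where $\Gamma=0$. The bounds (5.1) show that it is continuous there.

Let $u$, $v$, and $\gamma$ be the restrictions of $w$, $\omega_c$, and $\Gamma$ to a line with unit direction $(d_1,d_2)$. A nonnegative function with a 1-Lipschitz gradient has squared gradient at most twice its value. Thus

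$$(u')^2\le2u\|d_1\|^2,\qquad(v')^2\le2vd_2^2.$$

Where $\gamma>0$, the derivative $\gamma'$ is locally Lipschitz. Almost everywhere on this set,

$$\gamma''=u''\,\partial_u\Phi+v''\,\partial_v\Phi+\frac{(u'-\rho v')^2}{v},\qquad\rho=\frac uv,$$

where the last term is present only if $v/2<u<3v/2$. The first two terms add up to at most 1. By the Cauchy–Schwarz inequality, the last is at most $2\rho+2\rho^2\le15/2$.

The zero set of $\gamma$ is convex and $\gamma'$ is continuous, so $\gamma'$ is 9-Lipschitz on the whole line. For a convex function, this property on every line implies that the gradient is 9-Lipschitz. ■

**Delayed Problem.** Given $c>0$, $t\in[1,s/8]$, and a release time $\tau\ge0$:

> Set $G=c^2s$ and $D=G/b$.
>
> Take $(w,y_0)$ from Theorem 4.2 with $A=2t$, so that $w(y_0)=G$.
>
> Start $\Gamma$ at $(y_0,z_0)$, where $z_0=c(\tau+2s+\frac12)$.

The next result says that crossing the interval $(\tau,\tau+4s)$ without a long step uses either many steps or a definite part of the budget.

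**Theorem 5.2** *Apply (1.1) to the delayed problem. Assume that the indices $1\le i\le j$ satisfy*

$$S_{i-1}\le\tau<S_i\le\tau+2t,\qquad S_j\ge\tau+4s-2t, \tag{5.2}$$

*and that $\alpha_k\le2t$ for $i\le k<j$. Then $j-i>n/m$, or*

$$\sum_{k=i}^{j-1}\alpha_k\|\nabla_y\Gamma(y_k,z_k)\|^2>\frac D{2t}. \tag{5.3}$$

**Proof.** Let $\theta_k$ be the value of $\partial_u\Phi$ at iterate $k$, with $\theta_k=0$ if $\Gamma$ vanishes there. Then

$$y_{k+1}=y_k-\beta_k\nabla w(y_k),\qquad\beta_k=\theta_k\alpha_k.$$

For $k<i$, induction shows that $y_k=y_0$, $z_k=z_0-cS_k$, and $\theta_k=0$, because

$$\omega_c(z_k)=2G+c^2(\tau-S_k)\ge2w(y_0).$$

Hence $y_i=y_0$ and $z_i=z_0-cS_i$. By (5.2), $c\le z_i\le c(2s+\frac12)$.

Suppose that $j-i\le n/m$ and that (5.3) fails. Then

$$\sum_{k=i}^{j-1}\beta_k^2\|\nabla w(y_k)\|^2=\sum_{k=i}^{j-1}\alpha_k^2\|\nabla_y\Gamma(y_k,z_k)\|^2\le D.$$

Theorem 4.2 shows that $w(y_k)\ge G/2$ for $i\le k\le j$, and that

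$$\sum_{k=i}^{j-1}\theta_k\alpha_k\le s. \tag{5.4}$$

We claim that $z_k\ge c$ for $i\le k\le j$. Assume that this holds for some $k<j$. If $\theta_k=1$, then $z_{k+1}=z_k$. Otherwise $\omega_c(z_k)>\frac23w(y_k)\ge c^2s/3$, and hence

$$z_{k+1}\ge z_k-c\alpha_k\ge c\Big(\frac s3+\frac12-2t\Big)\ge c.$$

The last inequality holds because $s\ge8t$ and $t\ge1$. This proves the claim.

The claim and (5.1) give $z_k-z_{k+1}\ge c(1-\theta_k)\alpha_k$, and therefore

$$\sum_{k=i}^{j-1}(1-\theta_k)\alpha_k\le\frac{z_i-z_j}c\le2s.$$

Adding (5.4), we obtain $S_j-S_i\le3s$. This is a contradiction, since (5.2) implies that $S_j-S_i\ge4s-4t>3s$. ■

We now release $M$ delayed problems at equally spaced times.

**Theorem 5.3** *Let $\mu\in(0,1)$ and $n\ge1$, and define $b$ and $m$ by (4.1). If the positive integers $M$ and $N$ satisfy*

$$M\le2^{-9}\mu\,m^{-1/2}b^{-1/4},\qquad N\le\frac{Mn}{2m}, \tag{5.5}$$

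*then*

$$a_N(\mu)\ge\frac{b}{864\,mM}.$$

**Proof.** Set

$$H=4sM,\qquad c=M^{-1/2},\qquad t=16\,(s^2M/\mu)^{1/3}.$$

We first verify that

$$1\le t\le s/8,\qquad tbM/\mu\le2^{-7}. \tag{5.6}$$

Clearly $t\ge1$. By (5.5), $s\ge1/b\ge2^{36}M/\mu$, and this gives $(8t)^3\le s^3$. Moreover, (5.5) and $s\le2m/b$ show that

$$(tbM/\mu)^3=2^{12}s^2b^3(M/\mu)^4\le2^{-22}.$$

Let $f$ be the direct sum of $M$ delayed problems, with release times $\tau=0,4s,\dots,H-4s$, and the function $W$ of Theorem 2.2 with spacing 1 and $J=H$. In each delayed problem $D=s/(Mb)$, the initial value is $c^2(\tau+2s)\le H/M$, and

$$z_0^2\le H^2/M,\qquad\|y_0\|^2\le\frac{ms}{Mb}\le H^2/M.$$

Consequently,

$$f^*=0,\qquad f(x_0)\le4H,\qquad L=9,\qquad R^2\le12H^2.$$

Suppose that some acceptable steps give $f(x_N)<H$. Then $S_N>H$ by (2.2). Also, (2.3) holds whenever $\ell_k\ge2$, so (2.4) holds for our value of $t$. Call $(\tau,\tau+4s)$ the *window* of the problem released at time $\tau$. We discard two kinds of windows.

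First, discard each window that meets an interval $[S_k,S_k+\ell_k]$ with $\ell_k\ge2t$. Such an interval meets at most $\ell_k/(4s)+2\le3\ell_k^3/(2t)^3$ windows. By (2.4), the number discarded is at most

$$\frac3{8t^3}\cdot\frac{128H^2}\mu=\frac{3M}{16}.$$

Second, discard each window whose delayed problem satisfies

$$\sum_{k<N}\alpha_k\|\nabla_y\Gamma(y_k,z_k)\|^2>\frac D{2t}.$$

By Theorem 2.1 and (5.6), the number of these windows is at most

$$\frac{4H}\mu\cdot\frac{2t}D=\frac{32\,tbM^2}\mu\le\frac M4.$$

At least $M/2$ windows remain. For any one of them, let $i$ be the first index with $S_i>\tau$, and let $j$ be the last index with $S_j\le\tau+4s$. The window lies in $[0,H]$ and is not of the first kind. Hence $i\le j$, condition (5.2) holds, and $\alpha_k=\ell_k<2t$ for $i\le k<j$. The window is not of the second kind, so (5.3) fails. Theorem 5.2 thus shows that $j-i>n/m$.

The ranges $i\le k<j$ for different windows are disjoint. Therefore $N>Mn/(2m)$, contrary to (5.5). We conclude that all acceptable steps give $f(x_N)\ge H$. After normalization the error is at least

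$$\frac1{108H}=\frac1{432\,sM}\ge\frac b{864\,mM},$$

as desired. ■

Up to logarithmic factors, Theorem 5.3 says that a search with $M$ times as many iterations as the best random schedule gains at most a factor of $M$ in accuracy. This is the unaccelerated rate, and it applies for $M$ as large as a power of $n$. The final result makes this precise.

**Theorem 5.4** *For every $\mu\in(0,1)$,*

$$q(\mu)\le\min\Big\{\frac43,\ \frac{5p}{p+4}\Big\}<p-0.065.$$

*Moreover, $a_N(\mu)\ge N^{0.065}\,b_N$ for infinitely many $N$.*

**Proof.** The bound $4/3$ was established in Theorem 3.1. For the other bound, let $n\to\infty$ along a sequence on which $b_n=n^{-p+o(1)}$. Then $m=O(\log n)$. For large $n$, let $M$ and then $N$ be the largest integers allowed by (5.5). We have

$$M=n^{p/4+o(1)},\qquad N=n^{1+p/4+o(1)}.$$

Theorem 5.3 now gives

$$a_N(\mu)\ge n^{-5p/4-o(1)}=N^{-5p/(p+4)-o(1)},$$

and thus $q(\mu)\le5p/(p+4)$.

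The definition of $p$ shows that $b_N\le N^{-p+o(1)}$ for these same $N$. The difference between the two exponents is

$$p-\frac{5p}{p+4}=\frac{p(p-1)}{p+4}.$$

This is increasing for $p\ge1$ and exceeds $0.065$ at $p=1.2715$. The remaining assertions follow from (1.5). ■

These results have several limits. The hard problems depend on $N$ and $\mu$, and their dimension is not fixed. The proofs use steepest descent directions and $\mu>0$, so they do not cover quasi-Newton directions or the mere requirement that $f$ decrease. We have not determined $p$ or $q(\mu)$, and the schedules that approach $b_N$ are not constructed. In particular, we do not claim that the silver schedule itself beats every line search.

## References

[1] *Adaptive gradient descent breaks the silver rate*, preprint arXiv:2612.38130, 2026.

[2] J. M. Altschuler and P. A. Parrilo, *Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization*, Math. Programming, 213 (2025), pp. 1105–1118.

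[3] L. Armijo, *Minimization of functions having Lipschitz continuous first partial derivatives*, Pacific J. Math., 16 (1966), pp. 1–3.

[4] E. de Klerk, F. Glineur, and A. B. Taylor, *On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions*, Optim. Lett., 11 (2017), pp. 1185–1199.

[5] Y. Jeong and Y. Hong, *Silver rate is sharp for gradient descent*, preprint arXiv:2611.30100, 2026.

[6] J. Ma and Y. Chen, *A lower bound for stepsize-based acceleration of gradient descent*, preprint arXiv:2608.10418, 2026.

[7] J. J. Moré and D. J. Thuente, *Line search algorithms with guaranteed sufficient decrease*, Preprint MCS-P330-1092, Argonne National Laboratory, 1992; also ACM Trans. Math. Software, 20 (1994), pp. 286–307.

[8] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, John Wiley & Sons, 1983.

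[9] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[10] C.-E. Tsai, I. Fatkhullin, L. Zhang, and N. He, *Lower bounds for anytime acceleration of gradient descent*, preprint arXiv:2607.02053, 2026.

[11] A. C. Yao, *Probabilistic computations: Toward a unified measure of complexity*, in Proc. 18th Annual Symposium on Foundations of Computer Science, IEEE, 1977, pp. 222–227.

[12] Y. Ye and K. Liu, *Silver rate is (almost) optimal for gradient descent*, preprint arXiv:2609.09152, 2026.

[13] H. Zhang and W. W. Hager, *A nonmonotone line search technique and its application to unconstrained optimization*, SIAM J. Optimization, 14 (2004), pp. 1043–1056.
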